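\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{as}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}

\title{Sharp Limits for Specification Tests\\ Based on a Few Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic models are often tested with the empirical process of $p$ consecutive
probability integral transforms. Dependence that first appears among $L>p$
consecutive transforms does not change the mean of this process. We determine
how much of it the process nevertheless reveals. On a grid of $m$ levels, a
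sample of size $n$ is worth
\[
\nu=\min\{n,\ m^{2p-L}(1+m^p/n)^{L-p-1}\}
\]
observations. With known parameters, a Markov alternative whose transition
density is a bounded perturbation of sufficiently small amplitude $\eps$ can be
detected consistently if and only if $\eps^2\nu\to\infty$. When $\nu$ and
$n/m^{p-1}$ grow polynomially and $m^p/n$ tends to zero or infinity, we obtain
the exact power envelope and a test that attains it. Among stationary
alternatives whose densities satisfy a geometric mixing condition, the lag-one
process detects all dependence within $j\ge2$ lags if and only if
$m/n^{(j-2)/(j-1)}\to\infty$. Consistency extends to estimated parameters under
a contiguity condition.
\end{abstract}

\section{INTRODUCTION}

In this paper we ask how far the specification tests of Kheifets (2014) can be
improved without adding lags. Let $Y_t$ be a real time series with past
$\Omega_t$, and let $F_t(\cdot\mid\Omega_t,\theta)$, $\theta\in\Theta$, be
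continuous and strictly increasing distribution functions. The hypothesis of
interest is

\medskip
$H_0$: for some $\theta_0\in\Theta$, the law of $Y_t$ given $\Omega_t$ is
$F_t(\cdot\mid\Omega_t,\theta_0)$.
\medskip

\noindent Under $H_0$ the generalized residuals
$U_t=F_t(Y_t\mid\Omega_t,\theta_0)$ are iid uniform. We take a sample of length
$n+p-1$, so that it contains $n$ windows of length $p$. Kheifets's statistics
are continuous functionals of
\[
V_{pn}(r)=\frac1{\sqrt n}\sum_{t=1}^n
\Big[\prod_{j=1}^p I(U_{t+j-1}\le r_j)-r_1\cdots r_p\Big],\qquad r\in[0,1]^p .
\]

Kheifets establishes consistency for $p=2$ when $(U_t,U_{t+1})$ is not uniform.
He then considers a series that is independent at lag one and dependent at lag
two, and concludes that a test using only $V_{2n}$ must miss some alternatives.
This is true of the Kolmogorov--Smirnov (KS) and Cram\'er--von Mises (CvM)
statistics, which respond to a drift. It is not true of every test. The
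residuals are almost surely distinct, so the jumps of $V_{2n}$ can be chained
together to recover the whole sample. The real question is how finely the
process has to be read.

We therefore consider all tests that use $V_{pn}$ on the grid
$\{0,1/m,\dots,1\}^p$. For $p=2$ such a test sees one $m\times m$ table of
transitions between quantile bands, a multi-level version of the table in the
Value at Risk backtest of Christoffersen (1998). The \emph{order} of a
stationary alternative is the least $L$ for which $(U_1,\dots,U_L)$ is not
uniform. For $L>p$ every cell of the table has its null expectation. We show
that the table still has the effective sample size
\begin{equation}\label{eq:nu}
\nu=\min(n,\nu^*),\qquad \nu^*=m^{2p-L}\,(1+m^p/n)^{L-p-1}.
\end{equation}

There are three main results, all for known parameters. First, for each bounded
Markov perturbation of order $L$ and sufficiently small amplitude $\eps$, a
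consistent test exists if and only if $\eps^2\nu\to\infty$. Second, formula
\eqref{eq:nu} has the correct constant. If $\nu$ and $n/m^{p-1}$ grow
polynomially and $m^p/n$ tends to $0$ or $\infty$, the table is locally
asymptotically normal, and an explicit polynomial in its cells is efficient.
Third, one test is consistent against all alternatives of order at most $L$
that satisfy a mixing condition if and only if $\nu\to\infty$. For the lag-one
process this gives the following necessary and sufficient grids.
\begin{center}
\begin{tabular}{l|ccccc}
Dependence within & 2 lags & 3 lags & 4 lags & $j$ lags & any number\\ \hline
Grid & $m\to\infty$ & $m\gg n^{1/2}$ & $m\gg n^{2/3}$ &
$m\gg n^{\frac{j-2}{j-1}}$ & $m\ge n^{1-o(1)}$
\end{tabular}
\end{center}

Other serial tests reach longer lags by putting them into the statistic. This
holds for the count tests of Good (1953) and Billingsley (1961), the copula
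tests of Genest and R\'emillard (2004), the kernel test of Hong and Li (2005),
and the later residual tests of Kheifets and Velasco (2017) and Kheifets
(2018). Recovery of an entire random sequence from its word counts is studied by
Dyer, Frieze and Suen (1994) and Arratia et al.\ (1996). With a fixed alphabet
it requires $m^{p-1}$ of order at least $n^2$, far above the testing thresholds
found here.

The closest work concerns the broken sample problem, in which iid pairs are
observed only through their two marginal empirical distributions. Bai and Hsing
(2005) bound the likelihood ratio through the cycles of a uniform permutation.
Jiao, Wu and Xu (2025) find the sharp condition for detection and test with the
correlation between two histograms; see also Han and Niles-Weed (2024). We use
both ideas. Here, however, a word is broken at several overlapping places, the
hidden permutation is not uniform, and all pieces of one dependent series are
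pooled in a single table. The thresholds above come from these features, and we
know of no earlier version of them. Further tools are credited where they are
used.

Section 2 defines the statistics and Section 3 states the results. Section 4
gives examples and Section 5 concludes. General lemmas are in Appendix A, and
the propositions are proved in Appendix B.

\section{THE NEW TESTS}

Fix $L>p\ge2$, write $[m]=\{1,\dots,m\}$, and put
\[
q=L-p,\qquad M=m^{p-1},\qquad d=n/M,\qquad \lambda=n/m^p .
\]
We call $X_t=\lceil mU_t\rceil$ a letter. For $v\in[m]^p$, let $N_v$ be the
number of $t\le n$ with $(X_t,\dots,X_{t+p-1})=v$. The increment of $V_{pn}$
over cell $v$ is $(N_v-\lambda)/\sqrt n$. So the table $N=(N_v)$ is equivalent
to $V_{pn}$ on the grid.

A word $w\in[m]^L$ has windows $w[i]=(w_i,\dots,w_{i+p-1})$ for $i\le q+1$.
Successive windows overlap in $w\langle i\rangle=(w_{i+1},\dots,w_{i+p-1})$.
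Let $\phi$ be a bounded function on $[0,1]^L$ with $\int\phi=0$. Denote its
cell averages by $\phi_m(w)$, and regard $\phi_m$ also as a step function.
Define
\begin{equation}\label{eq:T}
T(\phi)=\frac1n\sum_{w\in[m]^L}\phi_m(w)\prod_{i\in\cA}(N_{w[i]}-\lambda),
\qquad
\cA=\begin{cases}\{1,q+1\}&\text{if }L<2p,\ m^p\le n,\\
\{1,\dots,q+1\}&\text{otherwise.}\end{cases}
\end{equation}

The statistic splices observed windows that fit together. Most splices join
unrelated dates and add only noise. Those that join consecutive dates reproduce
words of the sample, so $T(\phi)$ estimates $E\phi(U_1,\dots,U_L)$. For an
illustration, take $p=2$, $L=3$ and $\phi=\phi'(u_1)\phi''(u_3)$. With
$\Delta_{xy}$ denoting a cell increment,
\[
T(\phi)=\sum_{y=1}^m\Big(\sum_x\phi'_m(x)\Delta_{xy}V_{2n}\Big)
\Big(\sum_z\phi''_m(z)\Delta_{yz}V_{2n}\Big).
\]
Thus a moment at lag two is estimated by a realized covariation of the lag-one
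process. Longer lags require polynomials of higher degree.

\section{ASYMPTOTIC PROPERTIES}

The grid size $m$ may depend on $n$. A sequence of tests is \emph{consistent}
if its size tends to zero and its power tends to one. Until Assumption 2 the
parameter is known, and hypotheses are laws of $(U_t)$. The iid uniform law is
$P_0$.

\begin{as}
The series $U_t$ is strictly stationary and has joint densities
$g_{t_1\dots t_k}$. For every $k$ and every compact $\mathcal K\subset(0,1)$
there are $C<\infty$ and $\rho<1$ such that, on $\mathcal K^k$, for all
$t_1<\dots<t_k$ and $i<k$,
\[
g_{t_1\dots t_k}\le C,\qquad
|g_{t_1\dots t_k}-g_{t_1\dots t_i}\,g_{t_{i+1}\dots t_k}|\le C\rho^{t_{i+1}-t_i}.
\]
\end{as}

Next we define the Markov alternatives. Call a function \emph{doubly centered}
if it has mean zero in its first argument and in its last argument, whatever
the values of the others. Let $f:[0,1]^L\to[-1,1]$ be doubly centered, with
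$L^2$ norm $\|f\|>0$. For $0\le\eps\le1/2$, let $P_\eps$ be the law under which
the sample has density
\begin{equation}\label{eq:alt}
\Lambda_\eps=\prod_t(1+\eps f_t),\qquad f_t=f(U_t,\dots,U_{t+L-1}).
\end{equation}
For $\eps>0$ this is a stationary alternative of order $L$. Conversely, every
stationary chain with memory $L-1$, order $L$ and transition density within
$\eps$ of one has this form. The conditional law of $Y_t$ is a mixture
$(1-\eps)F_t+\eps H_t$, as in Kheifets's local alternatives. The transition
density lies in $[1/2,3/2]$. By Doeblin's theorem, Assumption 1 holds with
$\mathcal K=[0,1]$, uniformly in $\eps$.

\begin{prop}\label{p:T}
Suppose that Assumption 1 holds, $(U_1,\dots,U_{L-1})$ is uniform, and $\phi$
has compact support in $(0,1)^L$. Let $g$ be the density of $(U_1,\dots,U_L)$.
If $L<2p$ or $m^p>n$, then, as $\min(m,n)\to\infty$,
\[
ET(\phi)=(1+o(1))\int\phi_m\,g+o(\nu^{-1/2}),\qquad \Var T(\phi)=O(1/\nu),
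\]
and every cumulant of $\sqrt\nu\,T(\phi)$ of order at least three tends to
zero. Under $P_\eps$ this holds uniformly in $\eps$, without the support
condition.
\end{prop}

The next result shows that no other use of the table has a better rate.

\begin{prop}\label{p:low}
There are $\eps_0>0$ and $C_0<\infty$, depending only on $p$ and $L$, such that
for all $f$, $m$, $n$, all $\eps\le\eps_0$ and every test $\psi=\psi(N)$,
\[
E_\eps\psi-E_0\psi\le
\big[1-\exp\{-C_0\eps^2(1+\nu)\}\big]^{1/2}+C_0\sqrt{M/n}.
\]
\end{prop}

\begin{prop}\label{p:iff}
Fix $f$, and let $m$ and $\eps\in(0,\eps_0]$ depend on $n$ in any way. A
consistent test of $P_0$ against $P_\eps$ based on $N$ exists if and only if
$\eps^2\nu\to\infty$.
\end{prop}

This boundary holds in each direction $f$, and not only in a least favorable
one. If $M=o(n)$, then $\nu=o(n)$. By Proposition \ref{p:low}, every test then
has only trivial power against the root-$n$ alternatives $\eps=\delta/\sqrt n$.
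On the boundary we can give the best power exactly. Let $\Phi$ be the standard
normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{prop}\label{p:lan}
Suppose that $\nu\ge n^c$ and $M\le n^{1-c}$ for some $c>0$, and that $m^p/n$
tends to $0$ or to $\infty$. Fix $f$ and $\delta\ge0$, and put
\[
\eps=\frac{\delta}{\|f\|\sqrt\nu},\qquad \tau=\frac{\sqrt\nu\,T(f)}{\|f\|}.
\]
Then $\tau\stackrel d\to N(\delta,1)$ under $P_\eps$. Under $P_0$, the
likelihood ratio $\bar\Lambda_\eps=E_0[\Lambda_\eps\mid N]$ of the table
satisfies
\[
\log\bar\Lambda_\eps=\delta\tau-\delta^2/2+o_p(1).
\]
Hence the largest asymptotic power at level $\alpha$ among tests based on $N$
is $\Phi(\delta-z_\alpha)$. It is attained by rejecting when $\tau>z_\alpha$.
\end{prop}

We turn to fixed alternatives. Put
\[
\gamma(p,L)=0\quad(L<2p),\qquad
\gamma(p,L)=\frac{L-p-1}{(p-1)(L-p)}\quad(L\ge2p).
\]
Then $\nu\to\infty$ if and only if $m/n^{\gamma(p,L)}\to\infty$. Proposition
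\ref{p:lan} covers $m=\lfloor n^\gamma\rfloor$ for every $\gamma$ strictly
between $\gamma(p,L)$ and $1/(p-1)$, except $\gamma=1/p$.

\begin{prop}\label{p:fix}
Consider alternatives that satisfy Assumption 1.
\begin{itemize}
\item[(a)] Some sequence of tests based on $N$ is consistent against all those
of order at most $L$ if and only if $m/n^{\gamma(p,L)}\to\infty$.
\item[(b)] Some such sequence is consistent against all of them if and only if
$\liminf\log m/\log n\ge1/(p-1)$.
\end{itemize}
\end{prop}

Kheifets applies one continuous functional $\Gamma$ to the whole process. For
this class of statistics the dividing line is between orders $2p-1$ and $2p$.

\begin{prop}\label{p:cont}
\begin{itemize}
\item[(a)] Take $\eta>0$ and an alternative of order $L\in(p,2p)$ that
satisfies Assumption 1. There is a continuous $\Gamma$ such that, for large
$n$, the test $\Gamma(V_{pn})>1$ has size at most $\eta$ and power at least
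$1-\eta$.
\item[(b)] Let $L\ge2p$ and fix $\eps\le\eps_0$. For every continuous $\Gamma$,
the limit laws of $\Gamma(V_{pn})$ under $P_0$ and $P_\eps$ are within total
variation distance $(1-e^{-2C_0\eps^2})^{1/2}$.
\end{itemize}
\end{prop}

Finally we allow estimation. An error of order $n^{-1/2}$ can exceed the width
of a cell, so we use Le Cam's device of rounding the estimator. Write
$U_t(\theta)=F_t(Y_t\mid\Omega_t,\theta)$.

\begin{as}
For an interior point $\theta_1$ of $\Theta$, equal to $\theta_0$ under $H_0$,
we have $\sqrt n(\hat\theta-\theta_1)=O_p(1)$. For every nonrandom
$\theta_n=\theta_1+O(n^{-1/2})$, the law of the sample $(U_t(\theta_n))$ is
contiguous to the law of the sample $(U_t(\theta_1))$.
\end{as}

Under $H_0$ the second part follows if the law of the data at $\theta_0$ is
contiguous to its law at $\theta_n$. The reason is that $U_t(\theta_n)$ is iid
uniform under the latter.

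\begin{prop}\label{p:est}
Let $\bar\theta$ be $\hat\theta$ with its coordinates rounded to multiples of
$n^{-1/2}$. Suppose that Assumption 2 holds under the null and under the
alternative. Then the tests of Proposition \ref{p:fix} remain consistent when
computed from $U_t(\bar\theta)$. Here Assumption 1 and the order refer to
$U_t(\theta_1)$.
\end{prop}

\section{EXAMPLES}

\subsection{An omitted seasonal lag}

Fit the Gaussian AR(1) model by least squares when the data are the stationary
Gaussian series $Y_t=\beta Y_{t-j}+e_t$, with $0<|\beta|<1$ and $j\ge2$. The
pseudo-true slope is zero, and $U_t(\theta_1)=\Phi(Y_t/\sqrt{\Var Y_t})$ has
order $j+1$. The process $V_{2n}$ has no drift.

Assumption 1 holds because the spectral density is bounded above and away from
zero, and covariances decay geometrically. A change of order $n^{-1/2}$ in the
parameters changes the spectral density of the Gaussian residuals uniformly by
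$O(n^{-1/2})$. Their Kullback--Leibler divergence therefore stays bounded,
which gives Assumption 2. So the lag-one table of estimated residuals detects
the omitted lag once $m\gg n^{(j-2)/(j-1)}$.

\subsection{Two Markov alternatives}

Let $f=r_1(u_1)r_2(u_2)r_3(u_3)$, where $r_i$ are the first three Rademacher
functions. Every nonempty product of distinct $f_t$ has mean zero in each of at
least three variables. Under $P_\eps$ the residuals are therefore pairwise
independent at all lags, and none of the pairwise processes behind Kheifets's
generalized autocorrelogram has a drift. Yet $V_{2n}$ alone detects this
alternative on any grid with $m\to\infty$.

Next let $f=(1-2u_1)(1-2u_4)$, so that $\|f\|=1/3$, and keep $p=2$. If
$m=O(\sqrt n)$, no test is consistent against a fixed $\eps\le\eps_0$. If
$m\sim n^{3/4}$, the best asymptotic power against $\eps=xn^{-1/4}$ is
$\Phi(x/3-z_\alpha)$.

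\section{CONCLUSION}

The fluctuations of a short-lag empirical process carry information about
longer lags, and \eqref{eq:nu} measures it. The lower bounds concern small
bounded Markov perturbations, which suffices for the necessity statements in
Proposition \ref{p:fix}. We have not found the exact power envelope for
$m\asymp n^{1/p}$, outside the polynomial range of Proposition \ref{p:lan}, or
with estimated parameters. We have not studied finite-sample performance.

\appendix
\section*{Appendix A: General results on word counts}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Constants $C$ do not depend on $m$, $n$ or $\eps$. We write TV for total
variation distance and KL for Kullback--Leibler divergence.

Consider finitely many windows, that is, intervals of integers. A
\emph{pattern} divides them into \emph{clusters} and fixes their relative
positions inside each cluster, so that each cluster is connected by overlaps.
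Fill the clusters independently with iid uniform letters. A \emph{link}
requires two given strings of $s$ consecutive positions to carry the same
letters. Clusters and links form a multigraph. A component is \emph{graded} if
its clusters can be placed on a common line so that the two strings of each
link occupy the same place.

\begin{lem}\label{l:link}
If there are $r$ clusters and $c$ graded components, then all links hold with
probability at most $m^{-s(r-c)}$.
\end{lem}

\begin{proof}
Components are independent. Attaching a new cluster by one link costs a factor
$m^{-s}$, so a spanning tree settles a graded component. Any other component
contains a simple cycle of $j\ge1$ links whose translations have a nonzero sum.
Consider the $js$ equalities between letters that these links impose. Each
position has at most one equality leading forward along the cycle and at most
one leading backward. A circuit of equalities would therefore wind around the
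cycle, and so could not return to its starting position. Hence the equalities
hold with probability $m^{-js}$. Attach the other clusters one at a time.
\end{proof}

For the next lemma let $\mathcal E\subset\mathcal V\subset[n]$, with
$|\mathcal E|\ge(1-\eta)n$. Let $N^\circ_v$ count the word $v\in[m]^p$ at
starting times in $\mathcal E$. Let $D_u$ count the word $u\in[m]^{p-1}$ at
starting times in $\mathcal V$. For a doubly centered $h:[m]^L\to[-1,1]$, a set
$\{1,q+1\}\subset\cB\subset[q+1]$ and a vector $k$ of nonnegative integers, put
\[
Q_{\cB,k}=\frac n{m^L}\sum_wh(w)\prod_{i\in\cB}\frac{N^\circ_{w[i]}}\lambda
\prod_{j=1}^q\Big(\frac{D_{w\langle j\rangle}}d\Big)^{k_j}.
\]
For $\{1,q+1\}\subset J\subset[q+1]$ put $\nu_J=nd^{-q}\lambda^{q+1-|J|}$. Then
$\sum_J\nu_J=\nu^*$.

\begin{lem}\label{l:mom}
Suppose that the letters counted are iid uniform and $d\ge1$. With
$\|h\|^2=m^{-L}\sum_wh(w)^2$ and fixed $k,k'$,
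\[
E\,Q_{\cB,k}Q_{\cB',k'}=\|h\|^2\sum_{J\subset\cB\cap\cB'}\nu_J
+O\big(1+(\eta+1/d)\nu^*\big).
\]
\end{lem}

\begin{proof}
Supply each missing factor $N^\circ_{w[i]}/\lambda$ from its own independent
complete sample. This does not change the expectation. Expand all counts as
sums over times. There are $R=2q+2+|k|+|k'|$ windows, forming two copies, and
the normalizing factor is $d^{2-R}$. Each summand is the indicator that the
windows of each copy fit together, times the values of $h$ at the two spliced
words. Fitting is a system of links with $s=p-1$. There are boundedly many
patterns, and one with $r$ clusters has at most $n^r$ placements.

By double centering, a pattern contributes zero unless the first position of
the first window and the last position of the last window, in both copies, lie
in other windows too. This forces $r\le R-2$. If no component is graded, Lemma
\ref{l:link} bounds the contribution by $d^{2-R+r}\le1$.

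Suppose that a copy lies in a graded component. On the common line it occupies
$L$ places, and its extreme places are reached only by its end windows. So the
other copy reaches both extremes and occupies the same $L$ places. Hence
windows of length $p$ can have equal starting times only in the form
$t_i=t'_i$. The set $J$ of such $i$ satisfies
$\{1,q+1\}\subset J\subset\cB\cap\cB'$.

Call the pattern clean if it has no further overlaps. It then has $r_0=R-|J|$
clusters and $n^{r_0}(1+O(\eta+1/n))$ placements. The first copy fits with
probability $M^{-q}$, and each window of length $p-1$ with probability $1/M$.
A maximal run of $j$ indices outside $J$ in the second copy fits with
probability $M^{-j}m^{-\min(j,p-1)}$. If all runs have $j\le p-1$, the two
spliced words are equal and uniform, and the contribution is
$\|h\|^2\nu_J(1+O(\eta+1/n))$. If some run is longer, both the contribution and
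$\nu_J$ are at most $nd^{-q}d^{q-1}/M=1$ in absolute value.

Any other pattern with the same $J$ has $r<r_0$. It arises from the clean one
by conditioning on agreement at the further overlaps. Order the distinct
windows by starting time, longer ones first in a tie. Each overlaps its
predecessors in at most $p-1$ positions, so agreement has probability at least
$M^{r-r_0}$. The contribution is therefore at most
$d^{r-r_0}\max(1,\nu_J)$.
\end{proof}

The next lemma extends the cycle argument of Bai and Hsing (2005) to a chain of
breaks. Put $\omega(K)=\min\{K,\max(m^{2p-L},M^q/K^{q-1})\}$ and $\omega(0)=0$.

\begin{lem}\label{l:array}
Consider an array with $K$ iid rows and $L$ columns. The last column takes
values in any finite set, and the others in $[m]$. Rows are uniform under the
null. Under the alternative they have density $1+h$, where $h$ is doubly
centered, $|h|\le\eta$ and $e^q\eta^2\le1/2$. Let $R$ record, for each
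$i\le q+1$, the multiset of rows restricted to columns $i,\dots,i+p-1$. Then
the KL divergence of the alternative law of $R$ from its null law is at most
$C\eta^2(1+\omega(K))$, where $C$ depends only on $p$ and $L$.
\end{lem}

\begin{proof}
\emph{Rematching.} Denote the array by $X$, its likelihood ratio by
$\Lambda(X)$, and its columns $2,\dots,L-1$ by $z$. Let $G_j$ be the group of
row permutations that preserve the entries in columns $j+1,\dots,j+p-1$. Given
$X$, draw $\sigma_j$ uniformly from $G_j$, independently for $j\le q$. Put
$\pi_j=\sigma_j\cdots\sigma_1$ and let $\pi_0$ be the identity. Define
$X^\sigma$ by taking window $j+1$ of its row $k$ from row $\pi_j(k)$ of $X$.
These windows agree on their overlaps. Every array with the same $R$ and the
same ordered first windows arises from equally many $\sigma$. Thus $X^\sigma$
is uniform when $X$ is. As $\Lambda$ is symmetric in the rows,
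$E_0[\Lambda\mid R]=E_\sigma\Lambda(X^\sigma)$. Since $z$ is uniform under both
hypotheses, Jensen's inequality gives
\[
\mathrm{KL}\le E\log E_0[\Lambda(X)\Lambda(X^\sigma)\mid z].
\]

\emph{Cycles.} Fix $z$ and $\sigma$ and expand both products. Each entry of the
first or last column occurs in exactly two factors. By centering, a term
survives only if its factors make up whole cycles of $\pi_q$. The conditional
mean is therefore at most $\prod_c(1+\eta^{2|c|})$, over the cycles $c$ of
$\pi_q$.

Let $\Pi_j$ be the $K\times K$ matrix that averages over the orbits of $G_j$,
and put $A=\Pi_1\cdots\Pi_q$. We have $D(D-1)\cdots(D-i+1)\ge(D/e)^i$ for
$i\le D$. So prescribed values $\sigma_j(k_i)=k'_i$ at distinct points have
probability at most $\prod_ie\Pi_j(k_i,k'_i)$. For $\pi_q$ the corresponding
bound is $\prod_ie^qA(k_i,k'_i)$. Summing over families of disjoint cycles,
\[
\log E_0[\Lambda(X)\Lambda(X^\sigma)\mid z]
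\le\sum_{i\ge1}\frac{(e^q\eta^2)^i}{i}\tr A^i
\le e^q\eta^2(\tr A+\tr AA').
\]
The last step uses $\|A\|\le1$, which gives $\tr A^i\le\tr AA'$ for $i\ge2$.

Now $\tr A$ is the conditional mean number of fixed points of $\pi_q$. For a
second draw $\tilde\sigma$, $\tr AA'$ is that of $\pi_q^{-1}\tilde\pi_q$. Given
$X$ and $\sigma$, the permutations
$\pi_{j-1}^{-1}\sigma_j^{-1}\tilde\sigma_j\pi_{j-1}$ are independent and
uniform on the groups of $X^\sigma$. Their product is
$\pi_q^{-1}\tilde\pi_q$. Hence $E\tr AA'=E\tr A$.

\emph{The trace.} It remains to prove $E\tr A\le C(1+\omega(K))$. As
$\tr A\le K$, we may assume $K\ge\max(M,q)$. Write the trace as a sum over rows
$k_0,\dots,k_q=k_0$. A summand is the indicator that $k_{j-1}$ and $k_j$ share
a $G_j$-orbit for all $j$, divided by $q$ orbit sizes. Given the entries of
these rows, each size stochastically dominates $1+\mathrm{Bin}(K-q,1/M)$. Its
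inverse $q$th moment is thus at most $C(M/K)^q$. By H\"older's inequality the
same bound holds for the mean of the product of inverse sizes.

Let $\ell_j$ be the distance from $j$ back to the previous occurrence of the
row $k_j$, with $\ell_j=\infty$ if there is none. Step $j$ imposes equalities
in $p-1$ columns. Exactly $\min(\ell_j-1,p-1)$ of these are not implied by
earlier steps. Suppose that there are $v\le q$ distinct rows. Then $v-1$ steps
have $\ell_j=\infty$, and the values $\ell_j-1$ at returns to $k_0$ sum to at
least $v-1$. So the indicator has mean at most
\[
m^{-(v-1)(p-1)-\min(v-1,p-1)}=\max(m^{-p(v-1)},M^{-v}).
\]
There are at most $CK^v$ such sequences. They contribute at most
\[
C\max\{K(M/K)^q(K/m^p)^{v-1},\,(M/K)^{q-v}\}
\le C\max\{M^q/K^{q-1},\,m^{2p-L},\,1\}.\qedhere
\]
\end{proof}

\begin{lem}\label{l:cyc}
Divide $K+1$ points into at most $M+1$ classes. Let $\pi$ be a uniform
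$(K+1)$-cycle, and let $\sigma$ be an independent uniform permutation that
preserves each class. Then $\pi\sigma$ is within TV distance
$\min(1,\sqrt{2M/K})$ of a uniform permutation.
\end{lem}

\begin{proof}
We use the Plancherel method of Diaconis and Shahshahani (1981). An irreducible
character vanishes on full cycles unless its shape is a hook $(K+1-j,1^j)$. For
this hook its value is $(-1)^j$ and the dimension is $\binom Kj$. With $r$
nonempty classes, Young's rule shows that the vectors fixed by all $\sigma$ form
a space of dimension $\binom{r-1}j$ (Stanley, 1999, Chapter 7). So the $\chi^2$
divergence from the uniform law is
\[
\sum_{j=1}^{r-1}\binom{r-1}j\Big/\binom Kj\le\sum_{j\ge1}(M/K)^j .
\]
This is at most $2M/K$ if $K\ge2M$. Otherwise the claim is trivial.
\end{proof}

Conditioning on transition counts leads to uniform Eulerian circuits; see
Whittle (1955) and Cowan (1991). We need to compare such a circuit with a random
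walk. Let $S$ be the transition matrix on $[m]^{p-1}$ that drops the first
letter and appends a uniform one.

\begin{lem}\label{l:euler}
Fix $k$ and $c>0$, and let $n$ be large and $d\ge n^c$. Let $\cG$ be a
connected Eulerian directed multigraph on $[m]^{p-1}$, with adjacency matrix
$W$ and out-degrees $D_u$. Suppose that
\begin{equation}\label{eq:good}
\max_u|D_u/d-1|\le n^{-c},\qquad \|W/d-S\|\le n^{-c}.
\end{equation}
Let $\Delta_e$ be the TV distance between the laws of the $k$ edges that follow
the edge $e$ in a uniform Eulerian circuit and in a simple random walk. Then
\[
\sum_e\Delta_e\le C\Big(1+\sum_{1\le j\le C}d^{-j}\tr W^j\Big).
\]
\end{lem}

\begin{proof}
Couple the two paths one step at a time. Suppose that they agree so far, on a
path from $x$ to $u$ that begins with $e$. Merge this path into one edge. The
result is an Eulerian graph $\cG'$ with degrees $D'_v\ge D_v-k$, and the
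conditional circuit is uniform on $\cG'$.

By the BEST and matrix-tree theorems (Stanley, 1999, Section 5.6), $\cG'$ has
$\det(\mathcal L)\prod_v(D'_v-1)!$ circuits. Here $\mathcal L$ is its Laplacian
with row and column $u$ deleted. Merging a further edge $(u,y)$ lowers $D'_u$
by one and subtracts one from entry $(x,y)$ of $\mathcal L$. So this edge comes
next with probability
\begin{equation}\label{eq:best}
\{1-\mathcal L^{-1}(y,x)\}/(D'_u-1),
\end{equation}
where $\mathcal L^{-1}(y,x)=0$ if $x=u$ or $y=u$. Since $\mathcal L^{-1}\ge0$,
the coupling fails at this step with probability at most $C/d$.

We improve this bound when the path has no repeated vertex. Let $P$ be the walk
on $\cG'$ and $\mu$ its stationary law, which is proportional to $D'$. Put
\[
Z(y,v)=\sum_{i\ge0}\{P^i(y,v)-\mu_v\}/D'_v .
\]
We have $\|P-S\|=O(n^{-c})$, and $S^{p-1}$ annihilates row vectors with zero
sum. So $P^{p-1}$ contracts these vectors by a factor $O(n^{-c})$. The series
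therefore converges, and its terms beyond some constant $i_0$ sum to $O(1/n)$.

The full Laplacian maps $Z(\cdot,x)-Z(\cdot,u)$ to $1_{\{x\}}-1_{\{u\}}$. Hence
$\mathcal L^{-1}(y,x)$ differs from $Z(y,x)-Z(y,u)$ by a constant independent
of $y$. Moreover $|Z(y,x)|+|Z(y,u)|\le C\beta(y)/d+C/n$, where $\beta(y)$ is
the probability that the walk from $y$ meets $\{x,u\}$ within $i_0$ steps.
Before that time it cannot use the merged edge. So, up to a constant factor,
$\beta$ may be computed in $\cG$.

Average over the edges $(u,y)$ in \eqref{eq:best}. In both cases the failure
probability is at most $C/n$ plus $C/d$ times the conditional probability that
the walk on $\cG$, continued for $i_0+1$ more steps, has a repeated vertex. A
walk started from a uniform edge is stationary. Summed over $e$, the
probability of equal vertices at two given times $j$ steps apart is thus at
most $2d(2/d)^j\tr W^j$. There are at most $2n$ edges, and the lemma follows.
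\end{proof}

\section*{Appendix B: Proofs of Propositions}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of Proposition \ref{p:T}]
Put $a=|\cA|$. Successive windows in $\cA$ share $s$ letters, where $s=2p-L$ or
$s=p-1$ according to the case in \eqref{eq:T}. With $\bar d=\max(1,n/m^s)$ we
have $\nu\asymp n/\bar d^{\,a-1}$ and $\bar d/n\to0$.

Let $E_i$, $i\in B$, be the events that windows at given times read given
subwords of words in the support of $\phi_m$. Let $G$ be the largest gap
between successive times. Then
\begin{equation}\label{eq:cum}
|\cum(1_{E_i}:i\in B)|\le C\rho^G\sum_{\mathcal Q}\prod_{B'\in\mathcal Q}
P_0\Big(\bigcap_{i\in B'}E_i\Big),
\end{equation}
where $\mathcal Q$ runs over the partitions of $B$. To see this, write the
cumulant in terms of probabilities. For $G<p$ use the density bound. For
$G\ge p$, factorize each probability across the largest gap. This makes the
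cumulant zero, and Assumption 1 bounds the error. Each product in
\eqref{eq:cum} is the weight of a pattern whose clusters refine $B$.

The variables $N_v-\lambda$ are centered. By the formula of Leonov and Shiryaev
(1959), the $k$th cumulant of $nT$ is a sum over $k$ words and over partitions
of $k$ copies of $\cA$. The partitions have no singletons and connect all
copies. Each block contributes the joint cumulant of its counts.

Take a partition with $b\le ka/2$ blocks and apply \eqref{eq:cum} to each. The
factors $\rho^G$ sum over times to $O(n^b)$. The weight of a pattern sums over
words to the probability that the windows of each copy fit together. A pattern
with $r$ clusters has at most $1+r-b$ components, because $r-b$ mergers connect
it. By Lemma \ref{l:link}, this probability is at most $m^{-s(b-1)}$. Therefore
\[
|\cum_k(nT)|\le Cn\bar d^{\,ka/2-1},\qquad
|\cum_k(\sqrt\nu\,T)|\le C(\bar d/n)^{k/2-1}.
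\]
This proves the claims for $k\ge2$.

For $k=1$, a pattern that has $r>b$ or is not graded fits with probability at
most $m^{-sb}$. Such patterns contribute
$O(\bar d^{\,a/2}/n)=o(\nu^{-1/2})$ to $ET$. In the remaining terms each block
is one cluster, $t_i-i$ is constant on it, and its cumulant is replaced by the
joint probability.

If no block contains both $1$ and $q+1$, each of these probabilities involves
fewer than $L$ consecutive letters. They do not depend on $w$, and the term
vanishes because $\sum_w\phi_m(w)=0$. The partition with a single block gives
$(1-q/n)\int\phi_mg$. Further blocks are possible only if $m^p>n$. Each spans
between $p+1$ and $L-2$ letters, and so multiplies this value by a constant at
most $n/m^{p+1}<1/m$.
\end{proof}

The two lower bounds use the following expansion. Multiply out \eqref{eq:alt},
and group the factors $f_t$ of each term by overlap of the intervals
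$[t,t+L-1]$. This gives
\begin{equation}\label{eq:poly}
\Lambda_\eps=\sum_{\cI}\prod_{I\in\cI}F_I .
\end{equation}
Here $\cI$ runs over families of disjoint intervals of length at least $L$. For
$|I|=b$, the function $F_I=F_b((U_t)_{t\in I})$ sums $\prod\eps f_t$ over the
connected families with union $I$. It is doubly centered, because only one
factor involves each end of $I$. Also $F_L=\eps f$. There are at most $L^j$
such families with $j+1$ members, and none unless
$j\ge j_b=\lceil(b-L)/(L-1)\rceil$. So, for $\eps\le1/(4L)$,
\begin{equation}\label{eq:F}
|F_b|\le2\eps(L\eps)^{j_b},\qquad |\partial_\eps F_b|\le2(2L\eps)^{j_b}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:low}]
\emph{Step 1: independent blocks.} We use the measure of Shearer (1985); see
also Scott and Sokal (2005). Put $\kappa(\cI)=\prod_{I\in\cI}4^{-|I|}$. Let
$Z_g$ be the sum of $(-1)^{|\cI|}\kappa(\cI)$ over families inside an interval
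of length $g$. Then $Z_0=1$ and
\[
Z_g=Z_{g-1}-\sum_{b=L}^g4^{-b}Z_{g-b}.
\]
As $\sum_{b\ge2}4^{-b}2^{b-1}=1/4$, induction gives $Z_g\ge Z_{g-1}/2>0$.
Define a random family $\mathcal S$ by
\[
P(\mathcal S=\cI)=\sum_{\mathcal J\supset\cI}
(-1)^{|\mathcal J\setminus\cI|}\kappa(\mathcal J)
=\kappa(\cI)\prod_{\text{gaps of }\cI}Z_{\text{length of gap}}.
\]
By inclusion and exclusion these masses sum to one, and
$P(\mathcal S\supset\cI)=\kappa(\cI)$. Thus \eqref{eq:poly} becomes
\[
\Lambda_\eps=E\prod_{I\in\mathcal S}(1+4^{|I|}F_I).
\]
Put $\eta_b=2\eps4^b(L\eps)^{j_b}$. Choose $\eps_0$ so small that
$e^q\eta_b^2\le1/2$ for all $b$ and $\sum_b\eta_b^28^{bq}\le C\eps^2$. Given
$\mathcal S$, the sample then consists of independent blocks with densities
$1+4^bF_b$, separated by iid uniform gaps. The null has the same description
with uniform blocks. Passing to letters preserves the bounds and the centering.

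Let $K_b$ be the number of blocks of length $b$, and $K=\sum_bK_b$. For
$b\le n+p-1$ its mean is $\mu_b=(n+p-b)4^{-b}\ge n8^{-b}$. Inclusions of two
distinct intervals are independent or mutually exclusive. Hence
$\Var K_b\le\mu_b$ and
\begin{equation}\label{eq:Kb}
P(K_b<\mu_b/2)\le4/\mu_b .
\end{equation}

\emph{Step 2: removing the order of the blocks.} Join each block to the gap
that follows it, forming strands $1,\dots,K$. Strand $0$ consists of $p$ dummy
symbols and the initial gap. For a permutation $\pi$ of $\{0,\dots,K\}$, let
strand $\pi(i)$ follow strand $i$. Let $N(\pi)$ count the resulting windows
without dummy symbols. Given $K$, strands $1,\dots,K$ are exchangeable. So $N$
has the law of $N(\pi)$ for a uniform full cycle $\pi$.

Let $N^*=N(\pi)$ for a uniform permutation $\pi$. We have
$N(\pi\sigma)=N(\pi)$ whenever $\sigma$ preserves the last $p-1$ symbols of
each strand. Lemma \ref{l:cyc} and \eqref{eq:Kb} with $b=L$ now show that,
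under either hypothesis, the laws of $N$ and $N^*$ are within TV distance
$C\sqrt{M/n}$.

\emph{Step 3: the divergence.} Condition on $(K_b)$ and on the gap lengths.
Arrange the blocks of length $b$ in an array, treating their last $b-L+1$
letters as one column. Let $R_b$ be the statistic of Lemma \ref{l:array}. The
$R_b$ determine all counts inside blocks. They also determine the multisets of
block prefixes and suffixes of length $p-1$.

In $N^*$, suffixes are assigned to the gaps in uniform order. Prefixes,
including the dummy one, are assigned in an independent uniform order. So $N^*$
is generated from $(R_b)$ by the same randomization under both hypotheses. By
Lemma \ref{l:array}, its KL divergence is at most
$C\sum_b\eta_b^2(1+E\omega(K_b))$.

If $K_b\ge\mu_b/2$, then
$\omega(K_b)\le(n/K_b)^{q-1}\omega(n)\le(2\cdot8^b)^{q-1}\nu$. The opposite
event contributes at most $2$ to $E\omega(K_b)$, by \eqref{eq:Kb} and
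$\omega(K_b)\le K_b$. Hence $\mathrm{KL}\le C\eps^2(1+\nu)$. Conclude with the
Bretagnolle--Huber inequality $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:iff}]
If $\eps^2\nu\to\infty$, then $m\to\infty$, and eventually $L<2p$ or $m^p>n$.
By Proposition \ref{p:T}, the test $T(f)>\eps\|f\|^2/2$ is consistent.

Otherwise pass to a subsequence on which $\eps^2\nu$ is bounded, and on which
$M/n$ either tends to zero or stays away from zero. In the first case
Proposition \ref{p:low} excludes consistency. In the second case
$\nu\asymp n$. The KL divergence of the whole sample is at most $n\eps^2$,
which is bounded, and consistency is again impossible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lan}]
Here $\nu=\nu^*\sim\nu_\cA$, $d\ge n^c$ and $\eps=O(n^{-c/2})$.

\emph{Step 1: the law of $\tau$.} Take $h=f_m$ and $\mathcal E=[n]$. By double
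centering,
\[
\nu_\cA T(f)=\sum_{\{1,q+1\}\subset\cB\subset\cA}
(-1)^{|\cA\setminus\cB|}Q_{\cB,0}.
\]
Square this and apply Lemma \ref{l:mom}. All main terms with $J\ne\cA$ cancel,
so $E_0\tau^2\to1$.

Under $P_\eps$, joint densities of any fixed dimension are $1+O(\eps)$. So the
cumulants under $P_\eps$ and $P_0$ differ by at most the right side of
\eqref{eq:cum} with $\rho^G$ replaced by
$\min(\eps,\rho^G)\le\sqrt\eps\,\rho^{G/2}$. The same summation gives
$\Var_\eps\tau=\Var_0\tau+O(\sqrt\eps)$. Proposition \ref{p:T} now yields
$\tau\stackrel d\to N(\delta,1)$.

\emph{Step 2: a representation of the score.} Since
$1+\eps f_t=(1-\eps)+\eps(1+f_t)$, we can generate $P_\eps$ as follows. Mark
each factor independently with probability $\eps$, and use the density
$\prod_{t\text{ marked}}(1+f_t)$. Call a position \emph{covered} if it occurs
in a marked factor, or is among the first or last $L$ positions. Given the
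marks, the uncovered variables are iid uniform and independent of the rest.

Differentiating \eqref{eq:poly} gives
\[
\partial_\eps\Lambda_\eps=\sum_I\partial_\eps F_I
\prod_{t:\,[t,t+L-1]\cap I=\emptyset}(1+\eps f_t).
\]
By \eqref{eq:F}, the intervals that meet the first or last $L$ positions
contribute $O(1)$ in $L^1$. So do those longer than a sufficiently large
constant $b_0$. Any other interval of length $b$ is uncovered with probability
$(1-\eps)^{b+L-1}$. Given that event, the sample density is the displayed
product. Let $H_b$ be the sum of the cell averages of $\partial_\eps F_b$ over
uncovered intervals of length $b$. Uniformly over $|\psi(N)|\le1$,
\begin{equation}\label{eq:score}
\partial_\eps E_\eps\psi
=\sum_{b=L}^{b_0}(1-\eps)^{-(b+L-1)}E_\eps[\psi H_b]+O(1).
\end{equation}

\emph{Step 3: conditioning on a graph.} Regard each uncovered window of length
$p$ as an edge from its first $p-1$ letters to its last $p-1$ letters. Merge
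each maximal run of other windows into a compound edge, labeled by all its
letters and marks. Join the final and initial runs into one distinguished
compound edge. This gives an Eulerian multigraph $\cG$ that determines $N$. The
joint probability of letters and marks depends only on $\cG$. Each
configuration with graph $\cG$ arises from equally many circuits. So, given
$\cG$, the sample is read from a uniform Eulerian circuit.

We check \eqref{eq:good} with exponent $c/5$. All exceptional probabilities
below are smaller than any power of $1/n$. At most $n^{1-c/4}$ positions are
covered, and we condition on such marks. The endpoints of all edges are
uncovered words, and windows in one residue class modulo $p$ are independent.
Bernstein's inequality gives $D_u=d(1+O(n^{-c/4}))$. It also bounds the
in-degrees and out-degrees due to compound edges, and hence the norm of their
adjacency matrix, by $O(dn^{-c/4})$.

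The adjacency matrix of the other edges has mean $d(1+O(n^{-c/4}))S$. In each
residue class, its centered summands have norm at most $2$ and total matrix
variance at most $d$. The matrix Bernstein inequality (Tropp, 2012, Theorem
1.6) bounds the probability of a deviation of norm $x$ by
$2M\exp\{-x^2/(2d+4x/3)\}$. Taking $x=\sqrt d\log n$ proves \eqref{eq:good}.

Given such marks we also have $E\tr W^j\le Cd^j$ for fixed $j$. Indeed, view
the edges as arcs of the sample closed into a circle. Each overlaps at most
$2p$ others, so $O(n^r)$ of the $j$-tuples form $r$ clusters. A closed chain of
edges is not graded, because each edge advances along the line. Its links
involve only uncovered letters. By Lemma \ref{l:link} they hold with
probability at most $M^{-r}$.

Let $N^\circ$ count the uncovered windows. Lemma \ref{l:euler} now gives, with
an error $O(1)$ in $L^1$,
\[
E[H_L\mid\cG]=\sum_wf_m(w)\,
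\frac{\prod_{i=1}^{q+1}N^\circ_{w[i]}}{\prod_{j=1}^qD_{w\langle j\rangle}}+O(1),
\]
where $0/0=0$. Replace each $d/D_u$ by $\sum_{i\le i_1}(1-D_u/d)^i$. By
\eqref{eq:good}, this costs $O(1)$ in $L^1$ if the constant $i_1$ is large. The
result is a fixed linear combination of the $Q_{[q+1],k}$, with coefficients
that sum to one. Apply Lemma \ref{l:mom} given the marks, with $\mathcal V$ the
starting times of all edges. The combination has second moment
$(1+o(1))\|f\|^2\nu$.

The same argument applies to $H_b$ for $L<b\le b_0$. There
$\partial_\eps F_b=O(\eps)$, and increasing $L$ by one multiplies $\nu^*$ by
$1/m+1/d$. The second moment is therefore $O(\eps^2\nu)=O(1)$.

Index the laws by $\delta\in[0,\delta_0]$. By \eqref{eq:score}, there are
variables $Z_\delta$ such that, uniformly in $\delta$ and in $|\psi(N)|\le1$,
\begin{equation}\label{eq:Z}
\partial_\delta E_\delta\psi=E_\delta[\psi Z_\delta]+o(1),\qquad
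E_\delta Z_\delta^2\le1+o(1).
\end{equation}

\emph{Step 4: equality in the information inequality.} Let $\xi$ be standard
normal, and let $\chi$ be a bounded smooth function with bounded derivative.
Integrate the derivative of $E_\delta\chi(\tau-\delta)$ over $[0,\delta_0]$.
Step 1 and \eqref{eq:Z} give
\[
\int_0^{\delta_0}E_\delta[\chi(\tau-\delta)Z_\delta]\,d\delta
\to\delta_0E\chi'(\xi)=\delta_0E[\xi\chi(\xi)].
\]
Consequently
\begin{equation}\label{eq:CR}
\limsup_n\int_0^{\delta_0}E_\delta\{Z_\delta-\chi(\tau-\delta)\}^2d\delta
\le\delta_0E\{\xi-\chi(\xi)\}^2 .
\end{equation}
Fix $R$ and put
$\psi_\delta=\psi\,I(|\tau|\le R)\,e^{-\delta\tau+\delta^2/2}$. By
\eqref{eq:Z},
\[
\partial_\delta E_\delta\psi_\delta
=E_\delta[\psi_\delta\{Z_\delta-(\tau-\delta)\}]+o(1).
\]
Choose $\chi(x)=x$ for $|x|\le R+\delta_0$, with the right side of
\eqref{eq:CR} arbitrarily small. It follows that
$E_{\delta_0}\psi_{\delta_0}-E_0\psi_0\to0$, uniformly in $|\psi|\le1$. At
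$\delta=\delta_0$ this says
\[
E_0\Big[I(|\tau|\le R)\,
\big|\bar\Lambda_\eps e^{-\delta\tau+\delta^2/2}-1\big|\Big]\to0 .
\]
Since $\tau$ is tight, the expansion follows. The power statement follows from
the Neyman--Pearson lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:fix}]
For necessity, apply Proposition \ref{p:iff} with $\eps=\eps_0$. For (b), note
that $\gamma(p,L)$ approaches $1/(p-1)$ from below as $L\to\infty$.

For sufficiency, consider each length $\ell\le L$ in (a), and each $\ell$ in
(b). Take a countable uniformly dense subset of the continuous functions with
compact support in $(0,1)^\ell$ and zero integral. List all these functions as
$\phi^1,\phi^2,\dots$. For lengths $\ell>p$, let $T_j=T(\phi^j)$ with $\ell$ in
place of $L$. For $\ell\le p$, let
$T_j=n^{-1}\sum_vN_v\phi^j_m(v_1,\dots,v_\ell)$. Put
\[
\Sigma=\sum_j2^{-j}\min(1,|T_j|).
\]
The effective sample size diverges for each length $\ell>p$ in use. Proposition
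\ref{p:T} and the law of large numbers give $E_0\Sigma\to0$. Under an
alternative of order $\ell$, some $\phi^j$ of length $\ell$ has a nonzero mean,
and $T_j$ converges to it in probability. So the test
$\Sigma>\sqrt{E_0\Sigma}$ is consistent.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:cont}]
(a) Choose a continuous $\phi$ with compact support, $\int\phi=0$ and
$\int\phi g=2$. For fixed $m$ and $n\ge m^p$, $T(\phi)$ is a quadratic form in
finitely many values of $V_{pn}$, with coefficients that do not depend on $n$.
Take this form as $\Gamma$, with $m$ large, and use Proposition \ref{p:T}.

(b) For a geometrically $\beta$-mixing stationary series, the empirical process
over a bounded VC class converges weakly to a Gaussian process with
$L^2$-uniformly continuous paths (Arcones and Yu, 1994). So $V_{pn}$ has a limit
in $C([0,1]^p)$ under both laws. For fixed $m$ we have $\nu\to m^{2p-L}\le1$.
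Proposition \ref{p:low} and lower semicontinuity of TV give the stated bound
for the two limits restricted to the grid. The dyadic grids are nested and
generate the Borel sets of $C([0,1]^p)$. So the bound holds for the whole
limits, and hence for their images under $\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:est}]
With probability arbitrarily close to one, $\bar\theta$ is one of boundedly
many nonrandom points within $O(n^{-1/2})$ of $\theta_1$. The probability of a
wrong decision tends to zero at $\theta_1$. By contiguity it does so along
every sequence of these points. A union bound completes the proof.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arcones, M. A. and B. Yu (1994). Central limit theorems for empirical and
$U$-processes of stationary mixing sequences. \emph{J. Theoret. Probab.} 7,
47--71.

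Arratia, R., D. Martin, G. Reinert and M. S. Waterman (1996). Poisson process
approximation for sequence repeats, and sequencing by hybridization.
\emph{J. Comput. Biol.} 3, 425--463.

Bai, Z. and T. Hsing (2005). The broken sample problem. \emph{Probab. Theory
Related Fields} 131, 528--552.

Billingsley, P. (1961). Statistical methods in Markov chains. \emph{Ann. Math.
Statist.} 32, 12--40.

Christoffersen, P. F. (1998). Evaluating interval forecasts. \emph{Internat.
Econom. Rev.} 39, 841--862.

Cowan, R. (1991). Expected frequencies of DNA patterns using Whittle's formula.
\emph{J. Appl. Probab.} 28, 886--892.

Diaconis, P. and M. Shahshahani (1981). Generating a random permutation with
random transpositions. \emph{Z. Wahrsch. Verw. Gebiete} 57, 159--179.

Dyer, M., A. Frieze and S. Suen (1994). The probability of unique solutions of
sequencing by hybridization. \emph{J. Comput. Biol.} 1, 105--110.

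Genest, C. and B. R\'emillard (2004). Tests of independence and randomness
based on the empirical copula process. \emph{Test} 13, 335--369.

Good, I. J. (1953). The serial test for sampling numbers and other tests for
randomness. \emph{Proc. Cambridge Philos. Soc.} 49, 276--284.

Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation
mixtures. arXiv:2408.09341.

Hong, Y. and H. Li (2005). Nonparametric specification testing for
continuous-time models with applications to term structure of interest rates.
\emph{Rev. Financ. Stud.} 18, 37--84.

Jiao, S., Y. Wu and J. Xu (2025). The broken sample problem revisited: Proof of
a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.

Kheifets, I. (2014). Specification tests for nonlinear dynamic models.
arXiv:1410.3533.

Kheifets, I. (2018). Multivariate specification tests based on a dynamic
Rosenblatt transform. arXiv:1801.10251.

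Kheifets, I. and C. Velasco (2017). New goodness-of-fit diagnostics for
conditional discrete response models. arXiv:1706.00378.

Leonov, V. P. and A. N. Shiryaev (1959). On a method of calculation of
semi-invariants. \emph{Theory Probab. Appl.} 4, 319--329.

Scott, A. D. and A. D. Sokal (2005). The repulsive lattice gas, the
independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.}
118, 1151--1261.

Shearer, J. B. (1985). On a problem of Spencer. \emph{Combinatorica} 5,
241--245.

Stanley, R. P. (1999). \emph{Enumerative Combinatorics}, Vol.~2. Cambridge
University Press.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.} 12, 389--434.

Whittle, P. (1955). Some distribution and moment formulae for the Markov chain.
\emph{J. Roy. Statist. Soc. B} 17, 235--242.

\endgroup
\end{document}
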